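# Adapting to unknown sparsity in correlated Gaussian noise: sharp worst-case limits for false discovery rate thresholding and for arbitrary estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** In independent Gaussian noise, false discovery rate (FDR) thresholding estimates an $s$-sparse $p$-vector with the minimax risk $2s\log(p/s)$ without knowing $s$. One way of tuning sparse partial least squares rests on the suggestion that this property survives dependence. We determine when it does, for Gaussian noise with unit variances, expected squared error and $s=p^a$, $0<a<1$. Consider the class of correlation matrices with at most $p^{\nu(r)+o(1)}$ entries of magnitude $r$ or more. FDR thresholding at a suitable level retains the minimax constant throughout this class if and only if $\nu(r)\le 2/(1+\sqrt r)$ for all $r$. Some estimator retains it if and only if $\nu(r)\le 2/(1+r)$ for all $r$. For every $\nu$ we find the exact worst-case constant among estimators whose risk at zero is subpolynomial in $p$. A single estimator attains this constant for all $\nu$ and $a$, using a sample correlation matrix from $n$ observations with $n/\log p\to\infty$.

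*Keywords*: Adaptive estimation; Correlation; Elastic net; False discovery rate; Minimax risk; Partial least squares; Variable selection

## 1. Introduction

Many high dimensional analyses begin by computing one statistic for each predictor and keeping the large ones. The best threshold depends on the unknown number $s$ of relevant predictors. Abramovich *et al.* (2006) proved that, for independent Gaussian statistics, the procedure of Benjamini and Hochberg (1995) chooses this threshold well enough to attain the exact minimax constant. Related results were obtained by Wu and Zhou (2013), Jiang and Zhang (2013) and Su and Candès (2016).

Chun and Keleş (2010) used this rule to threshold the direction vectors of sparse partial least squares (SPLS), a method designed for highly correlated predictors. In their Section 4.2 they suggested that adaptivity might persist without independence, because the underlying argument is largely about marginal distributions. Their remark raises two questions that concern any screening of correlated variables:

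(a) how much correlation can FDR thresholding tolerate, and

(b) how well can any estimator adapt to $s$ beyond that point?

Earlier work treats neighbouring problems. The risk of a fixed threshold depends only on the marginal distributions (Johnstone and Silverman, 1997). The FDR itself has been studied under dependence by Benjamini and Yekutieli (2001), Finner *et al.* (2007) and Wei (2026), but a bound on the FDR does not bound the estimation risk. Owen (2005) and Efron (2007) showed that correlation inflates the variance of the number of false discoveries. Vorontsov and Shestakov (2023) bounded the risk of FDR thresholding under weak dependence, and Kotekal and Gao (2023) found minimax rates for equicorrelated noise. We know of no earlier result that gives a sharp boundary in (a) or the constant in (b).

We answer both questions for Gaussian noise and polynomial sparsity, in the worst case over matrices with a given bound on the histogram of their entries. The two answers differ: there is a range of dependence in which adaptation is free but FDR thresholding fails at every level.

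Section 2 gives the model and the results for FDR thresholding. Section 3 gives the optimal constant, and Section 4 an estimator that attains it. Examples and a discussion follow in Sections 5 and 6. The proofs of the theorems are in Appendix A.

## 2. False discovery rate thresholding

### 2.1. Description of the model and the rule

Let $Y\in\mathbb R^n$ be a non-zero response vector, on which we condition, and let $X\in\mathbb R^{n\times p}$ contain the predictors.

*Assumption 1.* $X=Y\gamma^{\mathrm T}+E$, where the rows of $E$ are independent $\mathcal N(0,R)$ vectors and $R$ is an unknown, possibly singular, correlation matrix.

This holds for centred, jointly Gaussian data in which each predictor has unit variance given the response. The vector $\gamma$ is then proportional to the first population direction vector of partial least squares. Its sample counterpart is

$$Z=X^{\mathrm T}Y/\|Y\|=\theta+\xi,\qquad \theta=\|Y\|\gamma,\quad \xi\sim\mathcal N(0,R). \tag{1}$$

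Let $\hat R$ be the Gram matrix of the residuals of $X$ on $Y$, scaled to have unit diagonal. It is independent of $Z$, and its distribution does not involve $\theta$.

Write $\ell=\log p$, let $\Theta(s)$ be the set of vectors with at most $s$ non-zero entries, and put

$$\mathcal M(\hat\theta,s,R)=\sup_{\theta\in\Theta(s)}E\|\hat\theta-\theta\|^2 .$$

In asymptotic statements $p\to\infty$ and $s=\lfloor p^a\rfloor$ with $a\in(0,1)$ fixed. For $R=I$ the minimax risk is

$$\inf_{\hat\theta}\mathcal M(\hat\theta,s,I)=\{2+o(1)\}\,s\log(p/s) \tag{2}$$

(Donoho and Johnstone, 1994; Abramovich *et al.*, 2006). If $s$ is known, a fixed threshold attains this risk under every $R$. Any further cost of correlation is therefore a cost of adaptation.

Given a sequence $(R_p)$, we call an estimator *sharply adaptive* if $\mathcal M(\hat\theta,s,R_p)\le\{2+o(1)\}s\log(p/s)$ for every $a$. We call it *stable* if its risk at $\theta=0$ is at most $p^{o(1)}$. Stability is a minimal requirement, since it holds for any estimator whose maximal risk is $O(s\ell)$ for every $a$.

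For a level $\alpha\in(0,1)$, define $z_k$ by $P\{|\mathcal N(0,1)|\ge z_k\}=\alpha k/p$. Order the statistics as $|Z|_{(1)}\ge\dots\ge|Z|_{(p)}$ and let $\hat k=\max\{k:|Z|_{(k)}\ge z_k\}$, with $\hat k=0$ if there is no such $k$. The FDR estimator $\hat\theta_\alpha$ keeps the $\hat k$ entries of $Z$ that are largest in magnitude and sets the others to zero.

### 2.2. An asymptotic property of false discovery rate thresholding

We describe dependence by counting entries, including those on the diagonal:

$$N_R(r)=\#\{(i,j):|R_{ij}|\ge r\},\qquad 0\le r\le1 .$$

Let $\nu:(0,1]\to[1,2]$ be non-increasing.

*Condition 1.* For every fixed $r\in(0,1]$, $N_{R_p}(r)\le p^{\nu(r)+o(1)}$.

Let $\mathcal R(\nu)$ be the class of sequences $(R_p)$ that satisfy condition 1. No ordering, mixing or factor structure is assumed, and $\nu\equiv2$ gives all sequences. Define

$$g_\nu=\sup_{0<r\le1}\left\{\frac{(1+\sqrt r)\,\nu(r)}2-1\right\}\ \ge 0 .$$

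*Theorem 1.* Under assumption 1, let $g>0$ be fixed.

(a) If $g>g_\nu$ and $\alpha=p^{-g}$, then along every sequence in $\mathcal R(\nu)$ the estimator $\hat\theta_\alpha$ is stable and $\mathcal M(\hat\theta_\alpha,s,R_p)=2\{1-a+g+o(1)\}s\ell$.

(b) If $g<g_\nu$, there are a sequence in $\mathcal R(\nu)$ and $c>0$ such that, for large $p$, the risk of $\hat\theta_\alpha$ at $\theta=0$ exceeds $p^c$ for every $\alpha\ge p^{-g}$.

(c) If $\alpha\le p^{-g}$, then $\mathcal M(\hat\theta_\alpha,s,R_p)\ge2\{1-a+g-o(1)\}s\ell$ along any sequence $(R_p)$.

Thus $p^{-g_\nu}$ is a critical FDR level. Polynomially larger levels lose the minimax rate at small sparsities, and polynomially small levels lose the minimax constant.

*Corollary 1.* Every sequence in $\mathcal R(\nu)$ admits non-random levels $\alpha_p$ for which FDR thresholding is sharply adaptive if and only if

$$\nu(r)\le\frac2{1+\sqrt r}\qquad\text{for all } r\in(0,1]. \tag{3}$$

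The failure can be severe. If all pairs have a fixed correlation $\rho>0$, the proof of part (b) shows that any level $\alpha=p^{-o(1)}$ gives risk at least $p^{1-o(1)}$ at $\theta=0$. This covers all the levels considered by Chun and Keleş. Their suggestion is nevertheless correct in the following two senses.

*Proposition 1.* Under assumption 1, let $\alpha\to0$ with $\alpha=p^{-o(1)}$.

(a) If $\mathrm{tr}(R_p^2)\le p^{1+o(1)}$, in particular if the eigenvalues of $R_p$ are bounded, then $\hat\theta_\alpha$ is sharply adaptive.

(b) If $\alpha\ell\to0$ and $\eta>0$, then $\|\hat\theta_\alpha-\theta\|^2\le(2+\eta)s\log(p/s)$ with probability tending to 1, uniformly over all $R$ and all $\theta\in\Theta(s)$.

### 2.3. Motivation for adjusting the statistics

Correlation can produce $k$ false discoveries at once in two ways. In the first, a group much larger than $k$ shifts moderately, and its upper tail crosses the threshold. In the second, a group of about $k$ statistics crosses the threshold as a whole. FDR thresholding is misled by both. However, the first event also moves many statistics that stay below the threshold, which a $k$-sparse signal cannot do. It can therefore be removed by regressing each statistic on diffuse combinations of all the statistics. We show next that only the second mechanism is unavoidable.

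## 3. Optimal adaptation under correlation

### 3.1. The exact constant

With the supremum of an empty set taken as 0, define

$$\kappa_\nu(a)=\max\Big[\,1-a,\ \sup_{r:\ \nu(r)\ge2a} r\min\{1,\nu(r)-a\}\Big]. \tag{4}$$

*Theorem 2.* Let assumption 1 hold.

(a) For every $\nu$, $a$ and $\eta>0$ there is a sequence in $\mathcal R(\nu)$ along which every stable estimator, even one that uses $R_p$, satisfies
$$\mathcal M(\hat\theta,s,R_p)\ge2\{\kappa_\nu(a)-\eta-o(1)\}s\ell .$$

(b) If $n/\log p\to\infty$, there is an estimator $\hat\theta^*$, depending only on $(Z,\hat R,n)$, which is stable along every sequence $(R_p)$. For every $\nu$, every $a$ and every sequence in $\mathcal R(\nu)$, it satisfies
$$\mathcal M(\hat\theta^*,s,R_p)\le2\{\kappa_\nu(a)+o(1)\}s\ell .$$

Formula (4) can be read as follows. When $\nu(r)\ge2a$, the class allows blocks of size $s$ with internal correlation $r$ that cover $p^{\min\{1,\nu(r)-a\}}$ variables. Each block mean has variance close to $r$. A stable estimator must ignore any shift of a block that noise produces too often.

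*Corollary 2.* Let $n/\log p\to\infty$. Sharp adaptation is possible along every sequence in $\mathcal R(\nu)$ if and only if

$$\nu(r)\le\frac2{1+r}\qquad\text{for all } r\in(0,1]. \tag{5}$$

*Proof.* If (5) holds and $2a\le\nu(r)$, then $r\{\nu(r)-a\}-(1-a)\le(1+r)\nu(r)/2-1\le0$. Hence $\kappa_\nu(a)=1-a$. If (5) fails at $r$, take $a=\nu(r)/2$, or $a>1-r$ if $\nu(r)=2$. Then $\kappa_\nu(a)>1-a$. Now apply theorem 2. ∎

The exponent $2/(1+r)$ also appears in the comparison inequality for Gaussian maxima (Berman, 1964).

### 3.2. Consequence for variable selection

For a selected set $\mathcal A$ and $u>0$, count the false selections and the missed strong signals:

$$\mathrm{err}(\mathcal A,u)=\#\{i\in\mathcal A:\theta_i=0\}+\#\{i\notin\mathcal A:|\theta_i|\ge u\}.$$

Say that a selection rule *succeeds at $u$* if two properties hold along every sequence in $\mathcal R(\nu)$: $E|\mathcal A|\le p^{o(1)}$ at $\theta=0$, and $E\{\mathrm{err}(\mathcal A,u)\}=o(s)$ uniformly on $\Theta(s)$.

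*Corollary 3.* Let $n/\log p\to\infty$ and $u^2=2\kappa\ell$ with $\kappa>0$ fixed. If $\kappa>\kappa_\nu(a)$, the set selected by $\hat\theta^*$ succeeds at $u$. If $\kappa<\kappa_\nu(a)$, no rule does.

## 4. Implementation and algorithmic details

### 4.1. Adjusted thresholding algorithm

The finite sample version of expression (4) is, for real $0<k\le p$,

$$\Lambda_R(k)=\max\Big[\log(p/k),\ \sup_{r:\ N_R(r)\ge k^2} r\log\min\{p,N_R(r)/k\}\Big].$$

It is non-increasing in $k$. Fix an integer $J\ge10$ and set $\varepsilon=1/J$, $\omega=\varepsilon^3/12$ and $M=\sqrt{6\ell}$. Let $e_i$ denote the $i$th co-ordinate vector.

*Step 1*: truncate the entries of $Z$ to $[-M,M]$, and call the result $\tilde Z$.

*Step 2*: for each $k=1,2,4,\dots$ not exceeding $p$, do the following.

(a) For each $i$, and for $j=1,2,\dots$ in turn, solve
$$\min_c\{(c-e_i)^{\mathrm T}\hat R(c-e_i)+2\lambda_1\|c\|_1+\lambda_2\|c\|^2\},\qquad\lambda_1=\omega2^{-j},\quad\lambda_2=48k\ell^2. \tag{6}$$
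Stop at the first $j$ whose solution has $1+\|c\|_1\le2^j$, and call that solution $c_i$.

(b) Form the adjusted statistics $Z_i^{(k)}=Z_i-c_i^{\mathrm T}\tilde Z$.

(c) Accept $k$ if at least $2k$ indices have $|Z_i^{(k)}|>t_k+1$, where $t_k=\{2\Lambda_{\hat R}(k/\ell)+10\varepsilon\ell\}^{1/2}$.

*Step 3*: put in $\mathcal A$ every $i$ with $|Z_i|>M$. If some $k$ was accepted, let $\tilde k$ be the largest. Add every $i$ for which $|Z_i|$ has rank at most $4\tilde k\ell$ and exceeds $h(\tilde k)$, where $h(k)=\{2\log(p\ell/k)\}^{1/2}$. Return $\hat\theta^\varepsilon_i=Z_i\,I(i\in\mathcal A)$.

Problem (6) is a naive elastic net (Zou and Hastie, 2005), of the same form as the surrogate direction step of SPLS. Its role resembles factor adjustment (Leek and Storey, 2008; Fan *et al.*, 2012). The difference is that no factor model is assumed, and the ridge penalty ties what is removed to the sparsity $k$ being tested. Taking the largest accepted scale follows the idea of Lepski (1990).

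*Theorem 3.* Under assumption 1, there is $C=C(\varepsilon)$ with the following property. Let $p\ge C$ and $n\ge C\ell$. For every $R$, every $1\le s\le p$ and every $\theta\in\Theta(s)$, with $\tau=\{2\Lambda_R(s/\ell^3)+14\varepsilon\ell\}^{1/2}$,

$$E\|\hat\theta^\varepsilon-\theta\|^2\le s\tau^2+\ell^C,\qquad E\{\mathrm{err}(\mathcal A,\tau)\}\le Cs/\ell+\ell^C .$$

### 4.2. Choosing the accuracy parameter

The only parameter is $\varepsilon$. To define $\hat\theta^*$, let $\varepsilon\to0$ so slowly that $C(\varepsilon)\le\min(p,n/\ell)$ and $C(\varepsilon)\log\ell=o(\ell)$. This is possible whenever $n/\ell\to\infty$, and the choice involves neither $\nu$ nor $a$.

## 5. Examples

Table 1 lists the constants that multiply $2s\log p$. The FDR column is the infimum over levels that are stable throughout the class, which is $1-a+g_\nu$ by theorem 1.

**Table 1.** Worst-case constants over $\mathcal R(\nu)$

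| Typical member of the class | $\nu(r)$ | FDR thresholding | Optimal constant $\kappa_\nu(a)$ |
|---|---|---|---|
| Stationary, autocorrelation tending to 0 | $1$ | $1-a$ | $1-a$ |
| Correlations at most $\rho$ in magnitude | $2$ for $r\le\rho$; otherwise $1$ | $1-a+\sqrt\rho$ | $\max(1-a,\rho)$ |
| Independent blocks of size $p^b$ | $1+b$ | $1-a+b$ | $\min(1,1-a+b)$ for $a\le(1+b)/2$; otherwise $1-a$ |
| Leaves of a binary tree, $R_{ij}$ the shared fraction of their paths | $2-r$ | about $1.316-a$ | $(1-a/2)^2$ for $a\le2/3$; otherwise $2a(1-a)$ |
| Arbitrary | $2$ | $2-a$ | $1$ |

The first row includes long-range dependence. In the second row, take $\rho=1/4$ and $s=\sqrt p$. A stable FDR rule then has at least twice the minimax risk, whereas $\hat\theta^*$ loses nothing. The last row shows that, with no restriction on the correlation, no stable estimator improves on the risk $2s\log p$ of the universal threshold.

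## 6. Discussion

By proposition 1(b), marginal calculations describe the typical loss of FDR thresholding at a small level. Its expected loss also reflects rare bursts of false discoveries. The pairwise correlations determine the worst-case effect of these bursts on the leading constant, and they lead to the two different boundaries (3) and (5).

The results have the following limits. The optimality is over classes, and a particular $R$ may permit a smaller risk. We have treated Gaussian noise with known variances and polynomial sparsity. For SPLS this corresponds to the first direction vector with a univariate response, and later directions are not covered. Finally, our proof gives a very large $C(\varepsilon)$, so we make no claim about the performance of the algorithm at practical sample sizes.

## Appendix A: Proofs of the theorems

Throughout, $S$ is the support of $\theta$, and indices outside $S$ are called null. We use $P\{|\mathcal N(0,1)|\ge t\}\le e^{-t^2/2}$. In particular $\Omega=\{\|\xi\|_\infty\le M\}$ has $P(\Omega^c)\le p^{-2}$. Lemmas 1–3 prepare the proof of theorem 1.

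*Lemma 1.* Let $\alpha\le1/8$, $1\le s\le p$ and $L=\log\{ep/(\alpha s)\}$. Put $V_k=\#\{i:|\xi_i|\ge z_{2k}\}$ and $B=\sum_k kP(V_k\ge k/2)$, where $k$ runs over the powers of 2 up to $p$. Then

$$\mathcal M(\hat\theta_\alpha,s,R)\le s(1+\sqrt{2L})^2+8\alpha sL+12\ell B+2,$$

and $P(\hat k\ge4s)\le4\alpha(1+\log_2p)$ for $\theta\in\Theta(s)$.

*Proof.* A discarded entry of rank $j$ is smaller than $z_j$ in magnitude. Also $\sum_{j\le s}z_j^2\le2sL$, because $z_j^2\le2\log\{p/(\alpha j)\}$. Hence the error on $S$ has norm at most $\|\xi_S\|+\sqrt{2sL}$, which gives the first term.

If $\hat k<4s$, the loss on null indices is at most $\sum_i\xi_i^2I(|\xi_i|\ge z_{4s})$. Its mean is at most $4\alpha s(z_{4s}^2+2)\le8\alpha sL$.

If $\hat k\ge4s$, take the power of 2 with $k\le\hat k<2k$. At least $k/2$ null entries are kept, so $V_k\ge k/2$. On $\Omega$ their loss is at most $12k\ell$. The Cauchy–Schwarz inequality gives $E\{\|\xi\|^2I(\Omega^c)\}\le2$. The last claim is Markov's inequality with $E(V_k)=2\alpha k$. ∎

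Integer moments of $V_k$ do not give the sharp boundary. The next lemma supplies moments of real order. It uses Gaussian interpolation, as in Kahane (1985), with an added constraint on the average correlation.

*Lemma 2.* Let $(\xi_0,\dots,\xi_D)$ be centred Gaussian with unit variances and correlations $R_{ij}$. Let $r,t,k>0$, and suppose that $R_{0j}\le r$ for $j\ge1$. Let $F$ be the event that $\xi_0\ge t$ and that some $T\subset\{1,\dots,D\}$ satisfies

$$|T|\ge k,\qquad\min_{j\in T}\xi_j\ge t,\qquad\sum_{i,j\in T}R_{ij}\le r|T|^2 .$$

Then, for every real $m\ge2$,

$$P(F)\le(D/k)^{m-1}\exp\left[-\frac{mt^2}{2\{1+(m-1)r\}}\right].$$

*Proof.* For a probability vector $\pi$ on $\{1,\dots,D\}$, let $H(\pi)$ be its entropy and $Q(\pi)=\sum R_{ij}\pi_i\pi_j$. We may assume that $Q(\pi)\le r$ for some $\pi$, since otherwise $F$ is empty. Fix $r'>r$ and let $\psi(y)=(y-r)_+^3/(r'-y)$ for $y<r'$. This function is convex, non-decreasing and twice continuously differentiable. Define

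$$\Psi(x)=\max_{\pi:\,Q(\pi)<r'}\{x^{\mathrm T}\pi+H(\pi)-\psi(Q(\pi))\}.$$

The objective is strictly concave and tends to $-\infty$ as $Q\to r'$. The entropy has infinite inward slope at the boundary of the simplex. The maximizer $\pi=\pi(x)$ is therefore unique and has positive entries. By the implicit function theorem, $\Psi$ is twice continuously differentiable, $\nabla\Psi=\pi$ and

$$w^{\mathrm T}\nabla^2\Psi\,w=\max_{v:\,\sum v_j=0}\Big\{2v^{\mathrm T}w-\sum_j v_j^2/\pi_j-v^{\mathrm T}\nabla^2(\psi\circ Q)v\Big\}.$$

Since $\psi\circ Q$ is convex, dropping the last term gives $0\preceq\nabla^2\Psi\preceq\mathrm{diag}(\pi)-\pi\pi^{\mathrm T}$. Hence $\sum R_{ij}\partial_{ij}\Psi\le1-Q(\pi)$.

Let $f(x_0,x)=\exp\{x_0+(m-1)\Psi(x)\}$ and $v_0=1+(m-1)r'$. Using $m\ge2$ and $Q<r'$,

$$f^{-1}\sum_{i,j=0}^DR_{ij}\partial_{ij}f\le1+2(m-1)r+(m-1)^2Q+(m-1)(1-Q)\le mv_0 .$$

The function $f$ and its first two derivatives grow at most exponentially. Gaussian integration by parts thus shows that $\varphi(u)=Ef(\sqrt u\,\xi)$ satisfies $\varphi'\le mv_0\varphi/2$. As $\varphi(0)\le D^{m-1}$, we obtain $\varphi(u)\le D^{m-1}e^{mv_0u/2}$.

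On $F$, the uniform distribution on $T$ shows that $f(\sqrt u\,\xi)\ge k^{m-1}e^{mt\sqrt u}$. Apply Markov's inequality with $\sqrt u=t/v_0$, and let $r'\downarrow r$. ∎

*Lemma 3.* Let $J$ be a positive integer, $\varepsilon=1/J$ and $r_j=\min\{1,(j+2)\varepsilon\}$. There is $C_\varepsilon$ such that, for all $R$ and all $t,k>0$,

$$kP(\#\{i:\xi_i\ge t\}\ge k)\le C_\varepsilon\sum_{j=0}^J\left\{N_R(j\varepsilon)^{(1+\sqrt{r_j})/2}\,e^{-t^2/2}/k\right\}^{1/\sqrt{r_j}} .$$

*Proof.* Partition the ordered pairs of indices into $G_0=\{(i,l):R_{il}<\varepsilon\}$ and $G_j=\{(i,l):j\varepsilon\le R_{il}<(j+1)\varepsilon\}$ for $1\le j\le J$. Then $|G_j|\le N_j:=N_R(j\varepsilon)$.

As in Chiba and Nishizeki (1985), order the indices by increasing degree in $G_j$. Let $O_j(i)$ consist of the $l$ with $(i,l)\in G_j$ that do not precede $i$. Each such $l$ has degree at least $|O_j(i)|$, so $|O_j(i)|^2\le N_j$. Therefore

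$$\sum_i|O_j(i)|^{m-1}\le N_j^{m/2}\qquad(m\ge2). \tag{7}$$

Set $d_0=1/2$ and $d_{j+1}=\varepsilon d_j^2/32$, so that $\sum d_j<1$. Suppose that $T=\{i:\xi_i\ge t\}$ has size $K\ge k$. Take the largest $j$ for which $G_j$ contains at least $d_jK^2$ pairs from $T\times T$. The higher classes together contain at most $\varepsilon d_j^2K^2/16$ such pairs.

The sets $T_i=T\cap O_j(i)$, $i\in T$, have total size at least $d_jK^2/2$. Hence at least $d_jK/4$ of them have $|T_i|\ge d_jK/4$. In each of these sets, at most a fraction $\varepsilon$ of the pairs lies in a higher class, so the average correlation is at most $r_j$.

Thus, for some $j$, at least $d_jk/4$ indices $i$ realize the event of lemma 2, with $\xi_0=\xi_i$, index set $O_j(i)$, correlation bound $r_j$ and size $d_jk/4$. Choose $m=1+r_j^{-1/2}$, for which $m/\{1+(m-1)r_j\}=m-1$. By Markov's inequality, lemma 2 and (7), the probability for this $j$ is at most

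$$\frac4{d_jk}\,N_j^{m/2}\left(\frac{4e^{-t^2/2}}{d_jk}\right)^{m-1}.$$

Summing over $j$ proves the lemma. ∎

### A.1. Proof of theorem 1

*Part (c).* Give $s$ entries of $\theta$ the value $u=\{2(1-\eta)(1-a+g)\ell\}^{1/2}$, where $0<\eta<1$. By lemma 1, $P(\hat k\ge4s)\to0$. If $\hat k<4s$, an entry is kept only when $|Z_i|\ge z_{4s}$, and $z_{4s}-u\to\infty$. Each signal is therefore discarded with probability tending to 1, so the risk is at least $\{1-o(1)\}su^2$. Let $\eta\downarrow0$.

*Part (a).* Choose $\varepsilon$ with $\sqrt{2\varepsilon}<g-g_\nu$. If $V_k\ge k/2$, then $\xi$ or $-\xi$ has at least $k/4$ entries of size $z_{2k}$ or more. Mills's ratio gives $e^{-z_{2k}^2/2}=O(\ell\alpha k/p)$ uniformly in $k$. We also have $\sqrt{r_j}\le\sqrt{j\varepsilon}+\sqrt{2\varepsilon}$ and $N_R\le p^2$. Each expression in braces in lemma 3, including that for $j=0$, is therefore at most

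$$p^{\,g_\nu+\sqrt{2\varepsilon}-g+o(1)} .$$

The exponent is negative and there are $O(\ell)$ values of $k$, so $B\to0$. Lemma 1 gives the upper bound on $\mathcal M$ and, with $s=1$, stability. Part (c) gives the matching lower bound.

*Part (b).* Choose $r$ such that $\beta=\nu(r)/2$ satisfies $\beta(1+\sqrt r)>1+g$. On one block of $\lfloor p^\beta\rfloor$ indices let $\xi_i=\sqrt r\,W+\sqrt{1-r}\,W_i$, and elsewhere let $\xi_i=W_i$. Here $W$ and the $W_i$ are independent standard normal variables. This sequence is in $\mathcal R(\nu)$ because $\nu$ is non-increasing.

Put $g'=1+g-\beta>0$, and define $x,y\ge0$ by

$$x^2=g'(r^{-1/2}-1)/2,\qquad y^2=g'(r^{-1/2}+1)/2 .$$

Then $y^2-x^2=g'$, $\sqrt r\,y+\sqrt{1-r}\,x=y$ and $x^2+y^2=g'/\sqrt r<\beta$.

For small $\eta>0$ let $k=\lceil p^{\beta-x^2-\eta}\rceil$. With probability tending to 1, at least $k$ indices in the block have $W_i\ge x\sqrt{2\ell}$, since their number is binomial with mean $p^{\beta-x^2+o(1)}$. Define $\eta'$ by $y+\sqrt r\,\eta'=\sqrt{y^2+\eta}$. The independent event $W\ge(y+\eta')\sqrt{2\ell}$ has probability $p^{-(y+\eta')^2+o(1)}$.

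On both events, $k$ entries of $\xi$ are at least $\{2(y^2+\eta)\ell\}^{1/2}$. For $\alpha\ge p^{-g}$ and large $p$, this is at least $\max(z_k,1)$. At $\theta=0$ we then have $\hat k\ge k$ and a loss of at least $k$. Letting $\eta\downarrow0$ shows that the risk is at least $p^{\beta-g'/\sqrt r-o(1)}$, and $\beta-g'/\sqrt r>0$. For equicorrelation, $\beta=1$ and $r=\rho$, so the bound is $p^{1-g/\sqrt\rho-o(1)}$. ∎

### A.2. Proofs of corollary 1 and proposition 1

Condition (3) is equivalent to $g_\nu=0$. In that case we have shown that $B\to0$ at $\alpha=p^{-g}$ for every fixed $g>0$. Hence we can let $g\to0$ so slowly that $B\le1$ and $\alpha\to0$. Since $B$ does not depend on $s$, lemma 1 gives sharp adaptivity.

If $g_\nu>0$, fix $g\in(0,g_\nu)$ and take the sequence in theorem 1(b). If $\alpha_p\ge p^{-g}$ infinitely often, stability fails. Otherwise theorem 1(c) applies. This proves corollary 1.

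For an even square integrable function $f$, the Hermite expansion gives $\mathrm{cov}\{f(\xi_i),f(\xi_j)\}\le R_{ij}^2\,\mathrm{var}\{f(\xi_i)\}$. Thus $\mathrm{var}(V_k)\le2\alpha k\,\mathrm{tr}(R^2)/p$. Since $E(V_k)\le k/4$, Chebyshev's inequality yields $kP(V_k\ge k/2)\le32\alpha\,\mathrm{tr}(R^2)/p$. Proposition 1(a) now follows from lemma 1.

For part (b), lemma 1 gives $P(\hat k\ge4s)\to0$. Outside that event, its proof bounds the loss by $(\|\xi_S\|+\sqrt{2sL})^2$ plus a non-negative term with mean at most $8\alpha sL$. Apply Markov's inequality to that term and to $\|\xi_S\|^2$. ∎

### A.3. Proof of theorem 2(a)

Since $\hat R$ is independent of $Z$ and free of $\theta$, it acts only as a randomization. If $\kappa_\nu(a)=1-a$, take $R_p=I$ and use (2).

Otherwise fix $r$ with $\nu(r)\ge2a$, and put $\beta=\min\{1,\nu(r)-a\}\ge a$. Let $R_p$ have $K=\lfloor p^\beta/s\rfloor\ge1$ disjoint blocks of size $s$ with internal correlation $r$, and no other correlations. It has at most $p+p^{\nu(r)}$ non-zero entries, so the sequence is in $\mathcal R(\nu)$.

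For $0<\eta<1$, let $\theta^l$ equal $u=\{2(1-\eta)r\beta\ell\}^{1/2}$ on block $l$ and 0 elsewhere. It lies in the range of $R_p$, and its squared Mahalanobis distance from 0 is

$$\Delta^2=\frac{su^2}{1+(s-1)r}\le2(1-\eta)\beta\ell .$$

Let $F_l$ be the event that the restriction of $\hat\theta$ to block $l$ has norm greater than $\eta u\sqrt s$. The risk at 0 is at least $\eta^2u^2s\sum_lP_0(F_l)$. Stability therefore gives an $l$ with $P_0(F_l)\le p^{-\beta+o(1)}$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives

$$P_{\theta^l}(F_l)\le\Phi[\Phi^{-1}\{P_0(F_l)\}+\Delta]\to0 .$$

The risk at $\theta^l$ is thus at least $2\{(1-\eta)^3r\beta-o(1)\}s\ell$. Take $\eta$ small and choose $r$ to approach the supremum in (4). ∎

### A.4. Proof of theorem 3

In this section constants depend only on $\varepsilon$, and $p$ is sufficiently large.

*Properties of the adjustment.* Fix $k$. The minimum $f(\lambda_1)$ in (6) lies in $[0,1]$, because $c=0$ has value 1. If $c$ is the minimizer, then $f(\lambda_1/2)\le f(\lambda_1)-\lambda_1\|c\|_1$. Summing over $j$ shows that $\lambda_1\|c\|_1\le\omega/2$ for some $j\le J_1:=\lceil2/\omega\rceil$. Step 2(a) therefore stops by $J_1$. With $b_i=e_i-c_i$ and $\lambda_1$ the stopping value for $i$,

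$$\lambda_1(1+\|c_i\|_1)\le\omega,\qquad\|b_i\|_1\le2^{J_1},\qquad b_i^{\mathrm T}\hat Rb_i+\lambda_2\|c_i\|^2\le1 . \tag{8}$$

The optimality condition for (6) is

$$\hat Rb_i=\lambda_2c_i+\lambda_1y_i,\qquad\|y_i\|_\infty\le1 . \tag{9}$$

Let $\delta=\omega4^{-J_1}$ and $\mathcal E=\{\max_{ij}|\hat R_{ij}-R_{ij}|\le\delta\}$. Bernstein's inequality and a union bound give $P(\mathcal E^c)\le p^{-2}$ when $n\ge C\ell$. On $\mathcal E$ we have $N_{\hat R}(r)\le N_R(r-\delta)$ for $r\ge\delta$, and hence

$$\Lambda_{\hat R}(\cdot)\le\Lambda_R(\cdot)+\delta\ell . \tag{10}$$

Put $\zeta_i=b_i^{\mathrm T}\xi$. Given $\hat R$, these variables are centred Gaussian.

Consider indices that share the same stopping value $\lambda_1$, and define $\Gamma_{ij}=b_i^{\mathrm T}\hat Rb_j+\lambda_2c_i^{\mathrm T}c_j$. By (9),

$$\Gamma_{ij}=\lambda_2(c_i)_j+\lambda_1y_i^{\mathrm T}b_j .$$

By (8), the last term is at most $\omega$ in magnitude, $\|\lambda_2c_i\|^2\le\lambda_2$ and $\Gamma_{ii}\le1$. Call $i$ and $j$ *linked* if $|\Gamma_{ij}|>2\omega$. Each index is then linked to at most $D=\lambda_2/\omega^2=O(k\ell^2)$ others.

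For a vector $w$ supported on such indices we have, on $\mathcal E$,

$$\mathrm{var}\Big(\sum w_i\zeta_i\,\Big|\,\hat R\Big)\le w^{\mathrm T}\Gamma w+\omega\|w\|_1^2,\qquad w^{\mathrm T}\Gamma w\le w^{\mathrm T}\hat Rw+2\omega\|w\|_1^2 . \tag{11}$$

The first bound follows from (8) and the choice of $\delta$. For the second, let $b$, $c$ and $y$ be the $w$-weighted sums of the $b_i$, $c_i$ and $y_i$. Then $w=b+c$, so (9) gives

$$w^{\mathrm T}\hat Rw\ge b^{\mathrm T}\hat Rb+2\lambda_2\|c\|^2+2\lambda_1c^{\mathrm T}y\ge w^{\mathrm T}\Gamma w-2\omega\|w\|_1^2 .$$

*Lemma 4.* Let $m=J^2$. On $\mathcal E$,

$$P(\#\{i:|\zeta_i|>t_k\}\ge k\mid\hat R)\le C\ell^{2m}/k .$$

*Proof.* Put $k'=k/(2JJ_1)$ and $d=k'/(4m)$, so that $d\ge k/\ell$. If $d<1$, then $k$ is bounded and the claim is trivial. Assume that $d\ge1$.

Assign to $i$ the least $r\in\{\varepsilon,2\varepsilon,\dots,1\}$ such that at most $d$ indices $j\ne i$ have $|\hat R_{ij}|>r$. Group the indices by this value and by their stopping value. There are at most $JJ_1$ groups. By symmetry, it is enough to bound the probability that a given group contains at least $k'$ indices with $\zeta_i>t_k$.

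Let this group have value $r$ and size $p'\ge k'$. Put $U=\Lambda_{\hat R}(k/\ell)+4\varepsilon\ell$. If $r\ge2\varepsilon$, minimality of $r$ gives $N_{\hat R}(r-\varepsilon)\ge p'd\ge(k/\ell)^2$. Thus $(r-\varepsilon)\log p'\le\Lambda_{\hat R}(k/\ell)$, and this is trivial if $r=\varepsilon$. Also $\Lambda_{\hat R}(k/\ell)\ge\log(p/k)$. It follows that

$$p'e^{-U}\le kp^{-4\varepsilon},\qquad p'e^{-U/(r+\varepsilon)}\le1 . \tag{12}$$

Call an ordered $m$-tuple of distinct indices in the group *good* if all its pairs have $|\hat R_{ij}|\le r$. Any set of at least $k'$ indices in the group contains at least $\{k'-m(d+1)\}^m\ge(k'/2)^m$ good tuples.

The links divide a tuple into connected components. By choosing a rooted spanning forest, we see that at most $m^m(p')^qD^{m-q}$ tuples have $q$ components.

Fix a good tuple with $q$ components. To component $l$ attach a point mass $\pi_l$ on one of its members and the number $v_l=1$, with one exception. If $q<J$, some component has at least $J$ members; for one such component take $\pi_l$ uniform and $v_l=r+\varepsilon$. By (11), $\pi_l^{\mathrm T}\Gamma\pi_l\le v_l+2\omega$ in all cases. Different components satisfy $|\pi_l^{\mathrm T}\Gamma\pi_{l'}|\le2\omega$.

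Take $w=\sum_l\pi_l/v_l$ and $W=\|w\|_1\le2m$. By (11), the variance of $\sum w_i\zeta_i$ is at most $W+3\omega W^2\le W(1+\varepsilon/2)$. If all members of the tuple exceed $t_k$, this sum exceeds $Wt_k$. Since $t_k^2\le4\ell$, that event has probability at most

$$\exp\left\{-\frac{Wt_k^2}{2(1+\varepsilon/2)}\right\}\le e^{-WU}=\prod_le^{-U/v_l}.$$

The expected number of good tuples with $q$ components and all members above $t_k$ is therefore at most

$$m^mD^m\prod_{l=1}^q\big(p'e^{-U/v_l}/k\big),$$

where we used $D\ge k$. By (12), the product is at most $p^{-4}\le1/k$ if $q\ge J$, and at most $1/k$ if $q<J$. Summing over $q$ and dividing by $(k'/2)^m$ proves the lemma. ∎

*Reduction to $\Omega\cap\mathcal E$.* Each co-ordinate error is at most $|\xi_i|+M$. By the Cauchy–Schwarz inequality, the complement of $\Omega\cap\mathcal E$ contributes $O(\ell)$ to the risk. It contributes at most $2/p$ to the expected number of selection errors. We now work on $\Omega\cap\mathcal E$.

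There $\tilde Z=\xi+\tilde\theta$, where $\tilde\theta$ is supported on $S$ and $\|\tilde\theta\|^2\le24s\ell$. Since $\|c_i\|^2\le1/\lambda_2$,

$$|Z_i^{(k)}-\theta_i-\zeta_i|=|c_i^{\mathrm T}\tilde\theta|\le1\qquad\text{whenever } k\ge s/(2\ell). \tag{13}$$

*False selections.* A null index can be selected only if some $k$ is accepted. If $\tilde k<s$, every selected null index has $|\xi_i|>h(s)$. The expected number of such indices is at most $s/\ell$.

If $\tilde k=k\ge s$, then (13) shows that at least $k$ null indices have $|\zeta_i|>t_k$. This has probability at most $C\ell^{2m}/k$ by lemma 4, and at most $4k\ell$ null indices are then selected. Summing over the $O(\ell)$ values of $k$, the expected number of false selections is at most $s/\ell+C\ell^{2m+2}$. Each costs at most $6\ell$ in squared error.

*Signals.* If $s<\ell$, the signals contribute $O(\ell^2)$ to the risk and at most $\ell$ selection errors. Otherwise choose a power of 2, $k_0$, in $[s/(2\ell),s/\ell]$, and put

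$$\tau_0=\{2\Lambda_R(s/\ell^3)+12\varepsilon\ell\}^{1/2}.$$

By (10) and monotonicity, $t_{k_0}\le\tau_0$ and $h(k_0)\le\tau_0$. With $\zeta_i$ taken at scale $k_0$, let

$$\chi_i=2+|\xi_i|+|\zeta_i|+(|\xi|_{(s)}-\tau_0)_+ .$$

Markov's inequality gives $P(|\xi|_{(s)}>\tau_0+x)\le(p/s)e^{-(\tau_0+x)^2/2}\le e^{-x^2/2}$ for $x\ge0$. Also $\mathrm{var}(\zeta_i\mid\hat R)\le2$ on $\mathcal E$. Hence $E(\chi_i^2\mid\hat R)\le36$ there.

We claim that all but at most $2k_0$ of the unselected indices in $S$ satisfy

$$|\theta_i|\le\tau_0+\chi_i . \tag{14}$$

If $k_0$ is not accepted, fewer than $2k_0$ indices have $|Z_i^{(k_0)}|>t_{k_0}+1$, and (14) follows from (13).

If $k_0$ is accepted, then $\tilde k\ge k_0$ and $4\tilde k\ell\ge2s$. An unselected index has either $|Z_i|\le h(k_0)$ or rank greater than $2s$. In the second case at least $s$ null indices outrank it, so $|Z_i|\le|\xi|_{(s)}$. Either way (14) holds, which proves the claim.

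The exceptional indices are unselected, so they have $|\theta_i|\le2M$ and cost at most $48s$ in total. A selected index has error $|\xi_i|\le\chi_i$. Adding the false selections, the risk is at most

$$s(\tau_0+6)^2+54s+C\ell^{2m+3}.$$

Since $\tau^2-\tau_0^2=2\varepsilon\ell$ and $\tau=O(\sqrt\ell)$, this is at most $s\tau^2+\ell^C$ after enlarging $C$. The same facts show that $\tau-\tau_0$ is at least a constant multiple of $\sqrt\ell$. By (14), the expected number of unselected indices with $|\theta_i|\ge\tau$ is at most $2k_0+36s/(\tau-\tau_0)^2=O(s/\ell)$. ∎

### A.5. Proofs of theorem 2(b) and corollary 3

With $\varepsilon$ chosen as in Section 4.2, $\ell^{C(\varepsilon)}=p^{o(1)}$. Theorem 3 with $s=1$ gives stability, and also $E|\mathcal A|\le p^{o(1)}$ at $\theta=0$.

Fix a sequence in $\mathcal R(\nu)$ and a finite grid in $[0,1]$ that contains 0 and has mesh $\eta$. Suppose that $N_{R_p}(r)\ge(s/\ell^3)^2$, and round $r$ down to a grid point $r'$. If $r'=0$, the corresponding term in $\Lambda_{R_p}(s/\ell^3)$ is at most $\eta\ell$. Otherwise $N_{R_p}(r')\ge p^{2a-o(1)}$. As the grid is finite, this forces $\nu(r')\ge2a$ for large $p$. The term is then at most

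$$[r'\min\{1,\nu(r')-a\}+\eta+o(1)]\ell .$$

Since $\eta$ is arbitrary, $\Lambda_{R_p}(s/\ell^3)\le\{\kappa_\nu(a)+o(1)\}\ell$. Theorem 3 now gives theorem 2(b) and the first half of corollary 3.

For the second half, suppose that a rule $\mathcal A$ succeeds at $u$. Estimate $\theta$ by keeping $Z_i$ when $i\in\mathcal A$ or $|Z_i|>M$. The event $\Omega^c$ contributes $O(\ell)$ to the risk. On $\Omega$ the loss is at most

$$\|\xi_S\|^2+|S|u^2+4M^2\,\mathrm{err}(\mathcal A,u).$$

This estimator is stable and has maximal risk at most $2\{\kappa+o(1)\}s\ell$ throughout $\mathcal R(\nu)$. Theorem 2(a) then implies $\kappa\ge\kappa_\nu(a)$. ∎
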